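# Sketching arbitrary matrices with a repeated block: a sharp threshold for a fixed number of frequencies

Claude

*Autonomous unpublished manuscript*

## I. Aperture coding and sketching

We study how many random aperture codes an antenna array needs to preserve its imaging operator to a prescribed accuracy. A code is a linear combination of the array outputs. With a broadband pulse, the same $l$ codes act at each of $k$ frequencies, so the operator is sketched by a repeated block diagonal (RBD) matrix.

Srinivasa, Davenport and Romberg [1] showed that $d_0$ Gaussian codes preserve the row space, where $d_0$ is the largest increase in rank contributed by one frequency. Their longer paper [2] starts from the same rank decomposition. Imaging operators are only approximately of low rank, however, and an arbitrarily small generic perturbation raises $d_0$ to its largest possible value. An extension to such operators is suggested in [1] but is not stated or proved there. Restricted isometry bounds for RBD matrices [3] give sufficient conditions, up to constant and logarithmic factors.

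We attach to every real operator and every tolerance $\varepsilon>0$ a number $\tau\le d_0$, computable by semidefinite programming. Up to logarithmic factors in the remainder terms, $\tau+O(\sqrt{k\tau}+k)$ codes bring the spectral error below $\varepsilon$ with high probability, while $\tau-O(k^3\sqrt\tau)$ codes do not. For fixed $k$ and large $\tau$, this determines the required number of codes with its leading constant. The codes may be Gaussian or random signs. No rank, gap or incoherence assumption is made.

For $k=1$ the problem is the ordinary randomized range finder, studied in [4, 5, 6, 7], and our threshold is the one suggested by Gordon's escape theorem [8]. Our contribution concerns $k\ge2$, where the blocks share their randomness. The formula for $\tau$ is of the type found by Lehner [9] and by Parmaksiz and van Handel [10] for spectral edges of free operators; see [11] for semidefinite forms. The general comparison between Gaussian and free spectra in [12] has an additive error depending on the norms and dimensions of the matrices, whereas our remainders depend only on $k$, $\tau$ and the failure probability.

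Our proofs add one code at a time and track a potential, an idea from the barrier method [13, 14]. Potentials based on Lehner's formula appear in discrepancy theory [15], and our use of the trace exponential follows [16].

## II. Problem formulation

Let $A=[A_1^T\ \cdots\ A_k^T]^T$ with $A_i\in\mathbb R^{m\times n}$. Let $\phi\in\mathbb R^{l\times m}$ have independent entries, either all standard Gaussian or all uniform on $\{-1,1\}$. Put $\Phi=I_k\otimes\phi$ and $Y=\Phi A$. A complex operator acting on real scenes is covered by treating real and imaginary parts as $2k$ blocks.

The error considered in [1], measured in the spectral norm, is

$$\mathcal E_l=\|(I-P_{Y^T})A^T\|=\max\{\|Ax\|:\ \Phi Ax=0,\ \|x\|\le1\},\tag{1}$$

where $P_M$ projects onto the range of $M$. It is the worst error, over scenes in the unit ball, with which the minimum norm solution of the coded system reproduces the full array output. No decoder does better, because $x$ and $-x$ in the kernel give the same data.

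We ask when $\mathcal E_l<\varepsilon$. If $\varepsilon$ is at most the smallest nonzero singular value of $A$, this is equivalent to $\mathcal E_l=0$. Exact capture of the row space is therefore a special case. The bound of [1] for that case is $d_0=\max_i d_i$, where $d_i$ is the rank gained by appending $A_i$ to $A_1,\dots,A_{i-1}$.

For a $k\times k$ matrix $B$, write $\bar B=B\otimes I_m$. For a $km\times km$ matrix $N$ with $m\times m$ blocks $N_{ij}$, the partial trace $\mathcal T(N)$ is the $k\times k$ matrix with entries $\operatorname{tr}N_{ij}$. It preserves the semidefinite order and satisfies $\mathcal T(\bar B_1N\bar B_2)=B_1\mathcal T(N)B_2$. The Cauchy–Schwarz inequality gives

$$\|\mathcal T(PQ^T)\|^2\le\|\mathcal T(PP^T)\|\,\|\mathcal T(QQ^T)\|,\qquad \|\mathcal T(PP^T)\|\le\|P\|_F^2.\tag{2}$$

Mixing the frequencies by an invertible $B$ does not change the kernel of the sketch. Call an invertible $B$ *admissible* if

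$$M_B=\varepsilon^2I-A^TA+A^T\bar B^T\bar BA\succ0 .$$

The identity is always admissible. Define

$$N_B=\bar BAM_B^{-1}A^T\bar B^T,\qquad \tau_\varepsilon(A)=\inf_{B\text{ admissible}}\|\mathcal T(N_B)\|.\tag{3}$$

By Schur complements, with $\Gamma=B^TB$, we have $\tau_\varepsilon(A)<t$ exactly when there are symmetric $\Gamma,T$ and a scalar $\lambda$ such that

$$\begin{bmatrix}T&\bar\Gamma A\\ A^T\bar\Gamma&\lambda(\varepsilon^2I-A^TA)+A^T\bar\Gamma A\end{bmatrix}\succ0,\qquad t\Gamma-\mathcal T(T)\succ0,\qquad\lambda>0.\tag{4}$$

Here $t>0$, the conditions force $\Gamma\succ0$, and one may rescale to $\lambda=1$. Thus $\tau_\varepsilon(A)$ can be found by bisection over semidefinite feasibility problems.

## III. Main results

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $A\in\mathbb R^{km\times n}$, $\varepsilon>0$, $0<\delta<1$ and $l\ge1$, and let the codes be Gaussian or random signs. Put $\tau=\tau_\varepsilon(A)$ and $\Lambda=\log(k(\tau+3)/\delta)$.*

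*(a) We have $\mathcal E_l<\varepsilon$ with probability at least $1-\delta$ if*

$$l\ge\min\Big\{\tau+C\big(\sqrt{k\tau\Lambda}+k\Lambda^2\big),\ \ C(\tau+1)\Lambda\Big\}.$$

*(b) We have $\mathcal E_l\ge\varepsilon$ with probability at least $1-\delta$ if*

$$l\le\tau-Ck^3\Lambda^3\sqrt\tau .$$

The two parts match to leading order when $k^6\Lambda^6=o(\tau)$. We do not know the best power of $k$ in (b). The next statement compares $\tau$ with $d_0$ and gives an explicit bound for approximately low rank operators.

**Proposition 2.** *For every $A$ and $\varepsilon>0$, we have $\tau_\varepsilon(A)\le d_0\le m$. If $F$ is any truncated singular value decomposition of $A$ and $E=A-F$, then*

$$\sqrt{\tau_\varepsilon(A)}\le\|\mathcal T(P_F)\|^{1/2}+\varepsilon^{-1}\|\mathcal T(EE^T)\|^{1/2}.\tag{5}$$

*Proof.* Take $B=\operatorname{diag}(b^k,\dots,b)$ with $b>1$. Then $M_B\succeq\varepsilon^2I+(1-b^{-2})A^T\bar B^T\bar BA$, so $N_B\preceq(1-b^{-2})^{-1}P_{\bar BA}$. As in [1], $A$ has the same range as a block lower triangular matrix $(C_{ij})$ whose diagonal blocks have full column rank $d_i$. Hence $\bar BA$ has the same range as $(b^{j-i}C_{ij})$. As $b\to\infty$ this tends to $\operatorname{diag}(C_{ii})$, which has full column rank. Therefore $\mathcal T(P_{\bar BA})\to\operatorname{diag}(d_i)$.

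For (5), take $B=\sqrt\gamma I$ with $\gamma>1$. The singular value decomposition gives $N_B\preceq\frac{\gamma}{\gamma-1}P_F+\frac{\gamma}{\varepsilon^2}EE^T$. Apply $\mathcal T$ and optimize over $\gamma$. ∎

For almost every $A$ we have $d_0=\min(m,n)$, whereas (5) charges small singular values only according to their energy. There can also be a large gain for exact capture. Suppose each $A_i$ places the same $n$-dimensional scene on its own set of $n$ array elements. Then $d_0=n$, while (5) gives $\tau\le n/k$ for every $\varepsilon$. For Gaussian codes the bound of [1] has no remainder, so it is still the better one when $d_0$ is very close to $\tau$.

The order $\sqrt{k\tau}$ of the remainder in (a) cannot be improved.

**Proposition 3.** *For every sufficiently large $k$, there are matrices with $\tau=\tau_1(A)$ arbitrarily large for which $\lceil\tau+\frac13\sqrt{k\tau}\,\rceil$ Gaussian codes leave an error of at least $1$ with probability at least $0.9$.*

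*Proof.* Let a scene be a pair $x=(S,Z)$, with $S$ a symmetric $k\times k$ matrix and $Z\in\mathbb R^{n_0\times k}$, under the Frobenius norm. Let $A_ix$ be the $i$th column of

$$\begin{bmatrix}aS\\ \sqrt{t/n_0}\,Z\end{bmatrix},$$

where $a$ and $n_0$ are large. By (5), $\tau\le(\sqrt t+\sqrt{(k+1)/2})^2$. So $l=\lfloor t+1.9\sqrt{kt}\rfloor$ exceeds $\tau+\frac13\sqrt{k\tau}$ when $k\ge8$ and $t$ is large.

Split $\phi=[\phi_1\ \phi_2]$, with $\phi_1$ of size $l\times k$. As $t\to\infty$, the matrix $(\phi_1^T\phi_1-lI)/\sqrt l$ converges in law to a Gaussian Wigner matrix with off-diagonal variance one. By the semicircle law, for large $k$ and then large $t$, with probability at least $0.95$ some unit vector $v$ satisfies

$$\|\phi_1v\|^2\le l-1.95\sqrt{kl}\le t-1 .$$

Take $S=vv^T/a$ and $Z=-\sqrt{n_0/t}\,\phi_2^+\phi_1vv^T$. Then $\Phi Ax=0$ and $\|Ax\|\ge1$. As $a,n_0\to\infty$, we have $\phi_2\phi_2^T/n_0\to I$, so $\|x\|^2\to\|\phi_1v\|^2/t\le1-1/t$. This proves the failure claim for $l$ codes, and hence for fewer. Theorem 1(a) then forces $\tau\to\infty$ as $t\to\infty$. ∎

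## IV. Proof of sufficiency

Fix $\varepsilon$ and write $\tau(A)$ for $\tau_\varepsilon(A)$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only. Note that $\Lambda\ge\max(1,\log k)$.

For one code $g\in\mathbb R^m$, let $G=I_k\otimes g$, let $Q$ project onto $\ker(G^TA)$, and put $A'=AQ$. Repeating this operation with the rows of $\phi$ gives matrices $A^{(j)}$. Each is $A$ times the projection onto the kernel of the sketch formed by the first $j$ codes. In particular, $\|A^{(l)}\|=\mathcal E_l$.

We have $\bar BG=GB$. For both code distributions,

$$\mathbb E\,GG^T=I,\qquad \mathbb E\,G^TNG=\mathcal T(N),\qquad \mathbb E\|G^TNG-\mathcal T(N)\|_F^2\le2\|N\|_F^2.\tag{6}$$

The case $k=1$ shows that every nonnegative quadratic form $q$ in $g$ has $\mathbb Eq^2\le3(\mathbb Eq)^2$.

**Lemma 4.** *If $B$ is admissible for $A$, it is admissible for $A'$. The corresponding matrices $N$ and $N'$ in (3) satisfy*

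$$N'\preceq(I-GZ)^TN(I-GZ)\quad\text{for every }Z\in\mathbb R^{k\times km}.$$

*For $Z=(G^TNG)^+G^TN$, the right side is $N^{1/2}(I-\Pi)N^{1/2}$, where $\Pi$ projects onto the range of $N^{1/2}G$. In particular, $\tau(A')\le\tau(A)$.*

*Proof.* The new matrix $M_B$ is $QM_BQ+\varepsilon^2(I-Q)\succ0$, and

$$z^TN'z=\max_{x\in\operatorname{range}Q}\ \big(2z^T\bar BAx-x^TM_Bx\big).$$

For these $x$ we have $G^T\bar BAx=0$, so $z$ may be replaced on the right by $(I-GZ)z$. Dropping the constraint on $x$ gives the inequality. For the stated $Z$, we have $N^{1/2}(I-GZ)=(I-\Pi)N^{1/2}$. ∎

**Lemma 5.** *Suppose $\tau(A)<s$ and $s\ge1$. For every integer $r\ge1$, using $r\lceil12s\rceil$ codes gives error below $\varepsilon$, except with probability at most $2^{1-r}ks$.*

*Proof.* Choose an admissible $B_0$ with $\|\mathcal T(N_{B_0})\|\le s$, and put $B=\sqrt2B_0$. Then $B$ is admissible and $N=N_B=2N_{B_0}(I+N_{B_0})^{-1}$. Thus $N\preceq2I$ and $\mathcal T(N)\preceq2sI$. By Lemma 4, these bounds persist for the matrices $N_j$ associated with $A^{(j)}$ and the same $B$.

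Let $N^\sharp$ have blocks $N_{ij}^T$. Computing fourth moments gives

$$\mathbb E\,GG^TNGG^T\preceq\overline{\mathcal T(N)}+N+N^\sharp .$$

This is an equality for Gaussian codes. For signs, one subtracts twice the positive semidefinite matrix with blocks $\operatorname{diag}(N_{ij})$.

We also have $N^\sharp\preceq\overline{\mathcal T(N)}$. It suffices to check this for $N=uu^T$, tested on a vector $z$. If $u,z$ are reshaped into $m\times k$ matrices $U,Z$, the claim reads $\operatorname{tr}((UZ^T)^2)\le\|UZ^T\|_F^2$, which is true. The fourth moment is therefore at most $bI$, with $b=6s$.

Put $X=N^{1/2}GG^TN^{1/2}$. The inequality $1\ge2x/b-x^2/b^2$ gives $\Pi\succeq2X/b-X^2/b^2$, and hence $\mathbb E\Pi\succeq N/b$. Lemma 4 and Jensen's inequality in an eigenbasis give, for integers $p\ge1$,

$$\operatorname{tr}(N')^p\le\operatorname{tr}\big((I-\Pi)N(I-\Pi)\big)^p\le\operatorname{tr}\big((I-\Pi)N^p\big).$$

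So $a_{j,p}=\mathbb E\operatorname{tr}N_j^p$ is nonincreasing in $j$ and satisfies $a_{j+1,p}\le a_{j,p}-a_{j,p+1}/b$. Summing over $h=\lceil2b\rceil$ steps yields $a_{j+h,p+1}\le a_{j,p}/2$. Consequently

$$\mathbb P(\|N_{rh}\|\ge1)\le a_{rh,r+1}\le2^{-r}\cdot 2ks .$$

Finally, $\|N_B\|<1$ is equivalent to $A^T\bar B^T\bar BA\prec M_B$, that is, to $\|A\|<\varepsilon$. Apply this to $A^{(rh)}$. ∎

To obtain the leading constant one, we choose $B$ again after every code. For $\beta>0$, let

$$\Psi(A)=\inf_{B\text{ admissible}}\operatorname{tr}e^{\beta\mathcal T(N_B)},\qquad\text{so that}\qquad e^{\beta\tau(A)}\le\Psi(A)\le ke^{\beta\tau(A)}.$$

**Lemma 6.** *If $\tau(A)\ge s>0$, then*

$$\mathbb E\,\Psi(A')\le e^{-\beta(1-\theta)}\Psi(A),\qquad\theta=\sqrt{\frac{6k}{s}}+\frac{\log k}{\beta s}+\frac32\beta k .$$

*Proof.* For $\mu>0$, minimize

$$\operatorname{tr}e^{\beta\mathcal T(N_B)}+\mu\log(\|B\|_F^2+\|B^{-1}\|_F^2)$$

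over the open set of admissible $B$. The penalty confines $B$ to a compact set of invertible matrices. At the boundary of admissibility, $M_B$ has a null vector $x$, and necessarily $Ax\ne0$. Since $\|N_B\|\ge\|\bar BAx\|^2/x^TM_Bx$, the objective diverges there. So a minimizer exists.

For a symmetric $N$, write $L=\mathcal T(N)$, $W=e^{\beta L}$ and $\mathcal S(E)=\mathcal T(N\bar EN)$. Along the curve $x\mapsto e^{xE/2}B$, with $E$ symmetric, $N=N_B$ has derivative $\frac12(\bar EN+N\bar E)-N\bar EN$ at zero. Thus $\operatorname{tr}W$ has derivative $\beta\operatorname{tr}(E(WL-\mathcal S(W)))$. The derivative of the penalty is at most $\mu\|E\|$ in absolute value.

As $\mu\to0$, the minimizing matrices $N_B$ stay bounded. A subsequence converges to some $N\succeq0$ with

$$\operatorname{tr}W=\Psi(A),\qquad\mathcal S(W)=WL,\qquad\ell:=\|L\|\ge s.\tag{7}$$

The map $\mathcal S$ is self-adjoint on symmetric matrices and preserves order. Every symmetric $E$ lies between $\pm cW$ for some $c$, so $\mathcal S^j(E)$ lies between $\pm c\ell^jW$. The eigenvalues of $\mathcal S$ are therefore at most $\ell$, and

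$$\|N\|_F^2=\langle I,\mathcal S(I)\rangle\le k\ell.\tag{8}$$

Let $\zeta=\|G^TNG-L\|_F$, so that $\mathbb E\zeta^2\le2k\ell$. Since $\|G^TNG\|\le\ell+\zeta$, we have $\Pi\succeq N^{1/2}GG^TN^{1/2}/(\ell+\zeta)$. Apply Lemma 4 along the subsequence, with the $Z$ belonging to the limit $N$. This gives

$$\Psi(A')\le\operatorname{tr}e^{\beta(L-D)},\qquad D=\frac{\mathcal T(NGG^TN)}{\ell+\zeta}\succeq0 .$$

The Golden–Thompson inequality, $\operatorname{tr}e^{X_1+X_2}\le\operatorname{tr}(e^{X_1}e^{X_2})$ for symmetric matrices, now yields

$$\Psi(A')\le\operatorname{tr}W-\beta\operatorname{tr}(WD)+\tfrac12\beta^2\operatorname{tr}(WD^2).\tag{9}$$

The nonnegative quadratic form $q=\operatorname{tr}(\bar WNGG^TN)$ has mean $\operatorname{tr}\mathcal S(W)=\operatorname{tr}(WL)$. The eigenvalues of $W/\operatorname{tr}W$ have entropy at most $\log k$, so

$$1-\frac{\log k}{\beta\ell}\le\frac{\operatorname{tr}(WL)}{\ell\operatorname{tr}W}\le1 .$$

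Using $1/(\ell+\zeta)\ge1/\ell-\zeta/\ell^2$ and Cauchy–Schwarz, we obtain

$$\mathbb E\operatorname{tr}(WD)\ge\frac{\mathbb Eq}{\ell}\Big(1-\sqrt{6k/\ell}\Big)\ge\Big(1-\frac{\log k}{\beta\ell}-\sqrt{6k/\ell}\Big)\operatorname{tr}W .$$

Since $D^2\preceq(\operatorname{tr}D)D$, Cauchy–Schwarz and (8) also give

$$\mathbb E\operatorname{tr}(WD^2)\le\ell^{-2}\,\mathbb E\big[\|NG\|_F^2\,q\big]\le3\ell^{-2}\|N\|_F^2\,\mathbb Eq\le3k\operatorname{tr}W .$$

Substitute both bounds in (9). ∎

*Proof of Theorem 1(a).* Lemma 5 with $s=\tau+1$ gives the bound $C(\tau+1)\Lambda$.

For the other bound, suppose $\tau(A)\le s$ and $s\ge196k\Lambda$. Take

$$\beta=\sqrt{\Lambda/(ks)},\qquad h=\lceil s/2+11\sqrt{ks\Lambda}\rceil .$$

While $\tau(A^{(j)})>s/2$, Lemma 6 applies with $\theta\le\theta_0:=7\sqrt{k\Lambda/s}\le\frac12$. The events $\{\tau(A^{(j)})>s/2\}$ decrease with $j$, and $(1-\theta_0)h\ge s/2+2\sqrt{ks\Lambda}$. Iteration and Markov's inequality give

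$$\mathbb P\big(\tau(A^{(h)})>s/2\big)\le ke^{\beta s/2-\beta(1-\theta_0)h}\le ke^{-2\Lambda}\le e^{-\Lambda}.$$

Apply this successively with $s=\tau,\tau/2,\dots$, as long as $s\ge196k\Lambda$. These stages use at most $\tau+O(\sqrt{k\tau\Lambda})$ codes. There are at most $\tau/2$ of them, so they all succeed except with probability $\delta/2$. Lemma 5 with $s=196k\Lambda$ then finishes with $O(k\Lambda^2)$ further codes, except with probability $\delta/2$. ∎

## V. Proof of necessity

A *witness* for $A$ is a pair of matrices $X\in\mathbb R^{n\times km}\setminus\{0\}$ and $K\in\mathbb R^{km\times km}$ such that

$$\|AX\|_F\ge\varepsilon\|X\|_F,\qquad\mathcal T(K)=I,\qquad AX=\bar vK\tag{10}$$

for some $k\times k$ matrix $v$. Necessarily $v=\mathcal T(AX)\ne0$. If a witness exists, then $\|A\|\ge\varepsilon$. We construct one by duality and repair it after each code.

**Lemma 7.** *Suppose $\tau=\tau(A)>0$, and append $n$ zero rows to each block $A_i$. This changes neither $\tau$ nor the law of the error. The padded matrix has a witness with $\mathcal T(KK^T)\preceq I/\tau$.*

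*Proof.* Work first without padding. System (4) is linear in $(\Gamma,T,\lambda)$ and is infeasible at $t=\tau$. By separation, there is a nonzero triple

$$\begin{bmatrix}Z_1&-Z_2^T\\-Z_2&Z_3\end{bmatrix}\succeq0,\qquad W\succeq0,\qquad\mu\ge0$$

orthogonal to every triple of left sides in (4). Comparing the coefficients of $T$, $\lambda$ and $\Gamma$ gives

$$Z_1=\bar W,\qquad\operatorname{tr}\big((\varepsilon^2I-A^TA)Z_3\big)=-\mu,$$

$$\mathcal T(AZ_3A^T)=\mathcal T(AZ_2)+\mathcal T(AZ_2)^T-\tau W .$$

If $W=0$, then $Z_2=0$ and $AZ_3=0$, which forces $Z_3=0$ and $\mu=0$. Hence $w=W^{1/2}\ne0$.

By positivity, $Z_2=X_1\bar w$ and $Z_3=X_1X_1^T+X_2X_2^T$ for some $X_1\in\mathbb R^{n\times km}$ and $X_2\in\mathbb R^{n\times n}$. Now pad $A$, and let $m$ denote the new block height. Form $X$ by placing $X_1$ in the columns indexed by the old rows of $A$, placing $X_2$ in $n$ of the new columns, and filling the rest with zeros.

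Then $XX^T=Z_3$, so $\|AX\|_F\ge\varepsilon\|X\|_F$. The new columns do not contribute to $v=\mathcal T(AX)$. Thus

$$\mathcal T(AXX^TA^T)=vw+wv^T-\tau w^2\preceq vv^T/\tau .$$

It follows that $v\ne0$, so $X\ne0$, and that $AX=\overline{vv^+}AX$. Put

$$K=\overline{v^+}AX+\tfrac1m\overline{(I-v^+v)} .$$

This satisfies (10). The cross terms in $\mathcal T(KK^T)$ vanish, and $\tau\le m$, so

$$\mathcal T(KK^T)\preceq v^+v/\tau+(I-v^+v)/m\preceq I/\tau.\qquad∎$$

Fix an integer $r\ge\max(2,\log k)$. Define the *cost* of a witness to be the Schatten norm $\|\mathcal T(KK^T)\|_r$. If a witness exists, the least cost is positive and attained: normalize $\|X\|_F=1$ and use compactness. Let $t(A)$ be the reciprocal of the least cost, or zero if there is no witness. Minimizers can be selected semialgebraically, and hence measurably.

We use two published inequalities.

* *Hypercontractivity* [17, Chs. 9 and 11]. A polynomial $F$ of degree at most $d$ in independent Gaussians or signs satisfies $\|F\|_{L^p}\le(p-1)^{d/2}\|F\|_{L^2}$ for $p\ge2$. Minkowski's inequality extends this to polynomials with values in a Euclidean space. For $d\le2$, Markov's inequality then gives $\|F\|\lesssim\Lambda^{d/2}(\mathbb E\|F\|^2)^{1/2}$, except with probability $e^{-\Lambda}/8$.
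* *Uniform smoothness* [18]. For $r\ge2$, we have $\frac12(\|S+E\|_r^2+\|S-E\|_r^2)\le\|S\|_r^2+(r-1)\|E\|_r^2$.

The second inequality says that $x\mapsto\|S+xE\|_r^2-(r-1)x^2\|E\|_r^2$ is concave. Let $S\succeq0$ have norm $f=\|S\|_r>0$, let $E$ be symmetric, and put $W=(S/f)^{r-1}$. The tangent at $x=0$ and concavity of the square root give

$$\|S+E\|_r\le f+\operatorname{tr}(WE)+\frac{(r-1)\|E\|_r^2}{2f}.\tag{11}$$

**Lemma 8.** *Let $\kappa=k^3\Lambda^2$. There is an absolute constant $C_1$ such that, whenever $t=t(A)\ge C_1\kappa$, there is a random variable $\xi=\xi(g)\in[0,C_1\Lambda]$ with $\mathbb E\xi\le1$ for which*

$$t(A')\ge t-\xi-C_1\Big(\frac{\kappa}{\sqrt t}+\frac{r\kappa^2}{t}\Big)$$

*with probability at least $1-e^{-\Lambda}$.*

*Proof.* Let $(X,K)$ be a witness of least cost $f=1/t$. Put

$$S=\mathcal T(KK^T),\quad W=(S/f)^{r-1},\quad H=X^T(\varepsilon^2I-A^TA)X,\quad R=\overline{SW}K .$$

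Then $\operatorname{tr}H\le0$, $\|W\|\le1$, $\operatorname{tr}(SW)=f$ and $\operatorname{tr}W\le k^{1/r}\le e$. Moreover,

$$\|K\|_F^2\le kf,\qquad\|R\|_F^2=\operatorname{tr}(S^3W^2)\le f^3,\qquad\|\mathcal T(R)\|_F=\|SW\|_F\le f.\tag{12}$$

Set $\eta=\sqrt{\kappa f}$ and $a=\sqrt{k\Lambda f}$. We will use $k\sqrt\Lambda\,a=\eta$ and $a^2\le\eta\sqrt f$. Taking $C_1$ large makes $\eta$ smaller than any required absolute constant.

*Step 1: optimality of the witness.* For a $km\times km$ matrix $\Delta$, define

$$V=\mathcal T(K\Delta),\quad E_1=\mathcal T(K(\Delta+\Delta^T)K^T),\quad E_2=\mathcal T(K\Delta\Delta^TK^T),$$

$$\chi(\Delta)=2\operatorname{tr}(H\Delta)+\operatorname{tr}(\Delta^TH\Delta).$$

If $I+V$ is invertible and $\chi(\Delta)=0$, then

$$X'=X(I+\Delta),\qquad K'=\overline{(I+V)^{-1}}K(I+\Delta)$$

is a witness for $A$, with $v'=v(I+V)\ne0$. Its cost is $\|S'\|_r$, where

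$$S'=(I+V)^{-1}(S+E_1+E_2)(I+V)^{-T}.\tag{13}$$

The differential of the cost at $\Delta=0$ is

$$\operatorname{tr}\big(W(E_1-VS-SV^T)\big)=2\operatorname{tr}\big((K^T\bar WK-R)\Delta\big).$$

By Lagrange multipliers, $R=K^T\bar WK+\lambda H$ for some real $\lambda$. This also holds when $H=0$, since the constraint is then vacuous. In particular, $R$ is symmetric. Whenever $\chi(\Delta)=0$, the differential equals $\lambda\operatorname{tr}(\Delta^TH\Delta)$, and so

$$\operatorname{tr}\big(W(E_1+E_2-VS-SV^T)\big)=\operatorname{tr}(\Delta^TR\Delta).\tag{14}$$

*Step 2: a typical code.* Let $\mathcal M$ be the span of $H$ and the matrices $K^T\bar EK$ with $E$ symmetric. It has a Frobenius orthonormal basis $(M_i)$ with at most $2k^2$ elements. Define

$$\xi_0=f^{-2}\operatorname{tr}(K^TG\,SW\,G^TK)\ge0,\qquad\text{so that}\qquad\mathbb E\xi_0=f^{-2}\operatorname{tr}(S^2W)\le1 .$$

By (6), (12) and hypercontractivity, the following eight bounds hold together with probability at least $1-e^{-\Lambda}$:

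$$\|KG\|_F\lesssim a,\qquad\|G^TK\|_F\lesssim a,\qquad\|G^TKG-I\|_F\lesssim\eta,$$

$$\|HG\|_F\lesssim\sqrt\Lambda\|H\|_F,\qquad\|RG\|_F\lesssim\sqrt\Lambda\|R\|_F,$$

$$\|G^THG-\mathcal T(H)\|_F\lesssim\Lambda\|H\|_F,\qquad\sum_i\|M_iG\|_F^2\lesssim k^2\Lambda,\qquad\xi_0\lesssim\Lambda .$$

Put $\xi=\min(\xi_0,C_1\Lambda)$. We work on this event, where $\xi=\xi_0$.

*Step 3: removing the code.* Let $J=(G^TKG)^{-1}G^TK$, so that $\|J\|_F\lesssim a$. Let $U$ be the orthogonal projection of $GJ$ onto $\mathcal M$. Since $|\langle M_i,GJ\rangle|\le\|M_iG\|_F\|J\|_F$, we have $\|U\|_F\lesssim\eta$.

With the convention $0/0=0$, put

$$z=\frac{\mathcal T(H)}{\|\mathcal T(H)\|_F},\qquad Z=\frac{H}{\|H\|_F}+\bar z,\qquad h=\operatorname{tr}(HZ)=\|H\|_F+\|\mathcal T(H)\|_F .$$

For $|s|\le\eta$, define $\Delta$ by

$$I+\Delta=(I-GJ)(I+U+sZ).$$

Then $G^TK(I+\Delta)=0$. Writing $J_s=J(I+U+sZ)$, we have

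$$\Delta=U+sZ-GJ_s,\qquad\|J_s-J\|_F+\|J-G^TK\|_F\lesssim a\eta.\tag{15}$$

The matrix $U+sZ$ is $s\bar z$ plus a matrix of Frobenius norm $O(\eta)$. For $M\in\{H,R\}$, expanding the square therefore gives

$$\operatorname{tr}(\Delta^TM\Delta)=\operatorname{tr}(J_s^TG^TMGJ_s)+O\big(\eta^2\|M\|_F+s^2\|\mathcal T(M)\|_F\big).\tag{16}$$

Here the cross term with $GJ_s$ is at most $2\|U+sZ\|\,\|MG\|_F\|J_s\|_F\lesssim\eta^2\|M\|_F$.

For $M=H$, the first term on the right of (16) is $O(\Lambda ha^2)=O(\eta^2h)$. Also, $U-GJ$ is orthogonal to $H$, so

$$\operatorname{tr}(H\Delta)=sh-\operatorname{tr}\big(HG(J_s-J)\big)=sh+O(\eta^2h).$$

Thus $\chi(\Delta)=2sh+O(\eta^2h)$, uniformly for $|s|\le\eta$. The intermediate value theorem gives an $s$ with $|s|\lesssim\eta^2$ and $\chi(\Delta)=0$. If $H=0$, take $s=0$. Fix this $s$.

*Step 4: the new cost.* Since $\mathcal T(K\bar z)=z$, (2) and (15) give

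$$\|V\|\lesssim\sqrt f\,\eta+|s|+a^2\lesssim\eta^2 .$$

The part $U-GJ$ of $\Delta$ contributes nothing to $E_1$, because it is orthogonal to every $K^T\bar EK$ with $E$ symmetric. Hence

$$\|E_1\|\lesssim|s|f+a^2\eta\sqrt f\lesssim\eta^2f,\qquad\|E_2\|\lesssim\eta^2f+a^4\lesssim\eta^2f .$$

In particular, $I+V$ is invertible and $(X',K')$ is a witness for $A$. Since $G^TAX'=vG^TK(I+\Delta)=0$, we have $A'X'=AX'$, so it is also a witness for $A'$.

By (13), in the spectral norm,

$$S'-S=E_1+E_2-VS-SV^T+O(\eta^4f)=O(\eta^2f).$$

Use (11) and (14), together with $\operatorname{tr}W\le e$ and $\|\cdot\|_r\le e\|\cdot\|$, to get

$$\|S'\|_r\le f+\operatorname{tr}(\Delta^TR\Delta)+O(r\eta^4f).$$

Now $G^TRGJ_s=SW\,G^TK(I+U+sZ)$. Both $J_s$ and $G^TK(I+U+sZ)$ are within $O(a\eta)$ of $G^TK$ in Frobenius norm. So (16) and (12) give

$$\operatorname{tr}(\Delta^TR\Delta)=f^2\xi+O\big(fa^2\eta+\eta^2f^{3/2}+\eta^4f\big).$$

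Since $a^2\le\eta\sqrt f$ and $\eta^2=\kappa f$, we conclude that

$$\|S'\|_r\le f+f^2\big(\xi+C_1(\kappa\sqrt f+r\kappa^2f)\big).$$

The lemma follows from $1/(f+f^2x)\ge1/f-x$ for $x\ge0$. ∎

*Proof of Theorem 1(b).* Let $p=C_2\kappa\Lambda\sqrt\tau$, with $C_2$ a large absolute constant, and suppose $1\le l\le\tau-2p$. Then $\sqrt\tau\ge2C_2\kappa\Lambda$. The integer $r=\lceil\sqrt\tau/\kappa\rceil$ therefore satisfies $\max(2,\log k)\le r\le2\sqrt\tau/\kappa$.

Pad $A$ as in Lemma 7, and write $t_j=t(A^{(j)})$. That lemma gives

$$t_0\ge\tau k^{-1/r}\ge\tau-\kappa\Lambda\sqrt\tau .$$

When $t_j\ge C_1\kappa$, let $\xi_j$ be the variable of Lemma 8 for the next code. Otherwise put $\xi_j=0$. These variables lie in $[0,C_1\Lambda]$ and have conditional means at most one. By the maximal Azuma–Hoeffding inequality, except with probability $e^{-\Lambda}$,

$$\sum_{i<j}\xi_i\le j+O(\Lambda^{3/2}\sqrt\tau)\quad\text{for all }j\le l .$$

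With probability at least $1-(l+1)e^{-\Lambda}\ge1-\delta$, this bound holds and the conclusion of Lemma 8 holds at every step where it applies.

On that event we show by induction that $t_j\ge\tau-j-p$ for $j\le l$. The case $j=0$ was proved above. If the claim holds for all $i<j$, then $t_i\ge(\tau-i)/2\ge p\ge C_1\kappa$ for these $i$. Hence

$$t_j\ge t_0-\sum_{i<j}\xi_i-2C_1\sum_{i<j}\Big(\frac{\kappa}{\sqrt{\tau-i}}+\frac{r\kappa^2}{\tau-i}\Big)\ge\tau-j-O(\kappa\Lambda\sqrt\tau).$$

The implied constant does not depend on $C_2$, so a large $C_2$ closes the induction. In particular $t_l>0$. Thus $A^{(l)}$ has a witness, and $\mathcal E_l\ge\varepsilon$. ∎
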